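# Conservative Priors Do Not Make Bayesian Optimization Safe to Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian optimizer can stop once its posterior gives probability $1-\delta$ to having found a point within $\epsilon$ of the optimum. If the prior is correct, this rule errs with probability at most $\delta$, however the queries are chosen. If the prior is in doubt, a natural precaution is to raise its variance, shorten its lengthscale, or lower its smoothness. We prove that this precaution fails for Matérn models in two or more dimensions. An experimenter who does not know the objective can name any point and have the rule certify a solution next to it, however small $\delta$ is. Two batches of queries and one last evaluation suffice. For Matérn objectives that share the model's half-integer smoothness, we determine in dimensions one to three exactly when the guarantee survives. In one dimension it survives every error in the hyperparameters. In two and three it survives if and only if the model's high-frequency signal-to-noise ratio is exactly right.

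## 1 Introduction

Someone running Bayesian optimization (BO) must eventually decide that the search is over. Wilson [1] proposed to stop when the posterior says that the current solution is $\epsilon$-optimal with probability $1-\delta$, and called this a probabilistic regret bound (PRB). Its guarantee holds for any way of choosing queries, provided that the objective is drawn from the model.

Objectives are rarely drawn from the model. Wilson identifies this as the obstacle that his work leaves open, and recommends conservative priors with larger variances and shorter lengthscales. The advice agrees with what is known for fixed designs, where overly rough priors tend to give cautious credible sets [2]. Later work does not settle whether it is sound. Wang et al. [3] assume a correct prior. Tavory and Cohen [4] assume that one of several declared confidence envelopes is valid. The sensitivity bounds of Simchowitz et al. [5] scale with total variation distance, which is maximal for the mutually singular priors in question.

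We show that the advice does not preserve the guarantee. Let $\mathcal R(\epsilon,\delta)$ be the largest probability, over query policies, that PRB stops at a point that is not $\epsilon$-optimal. Suppose that the model and the truth are Matérn processes on $[0,1]^D$ with the same half-integer smoothness $\nu$. Call the model *matched* if it has the true value of $\sigma^2/(\ell^{2\nu}\gamma^2)$, where $\sigma^2$ is the variance, $\ell$ the lengthscale and $\gamma^2$ the noise variance. We prove that

$$
\lim_{\delta\to0}\mathcal R(\epsilon,\delta)=
\begin{cases}
0 & \text{if } D=1,\\
0 & \text{if } D\in\{2,3\}\text{ and the model is matched},\\
\mathbb P(\max f-\min f>\epsilon) & \text{if } D\ge2\text{ and it is not.}
\end{cases}\tag{1}
$$

The last value is the error rate of always returning the *worst* point of the domain. Overstating the prior variance by one percent is enough to reach it.

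That adaptive queries can turn noise into bias is an old idea. Lai and Wei [6] used it to make least squares inconsistent, and Nie et al. [7] studied it in bandits. The closest results answer a question of Vakili et al. [8]: Lattimore [9] and Hu and Simchi-Levi [10] show that adaptivity can inflate errors relative to their nominal standard deviation. Their constructions rest on linear models, and [10] leaves the Matérn kernel open.

Our problem asks for more. The error must be large in absolute terms and appear at a prescribed place. One policy must produce it for a whole class of unknown objectives, including Gaussian processes of full support. The rule must also not stop at a good point along the way. Such "reasoning to a foregone conclusion" is impossible under the prior itself [11].

This paper contributes: i) a two-batch procedure that plants a peak of any height in the posterior mean; ii) a proof that PRB can then be led to any answer; and iii) positive results that complete (1). Section 2 fixes notation, Section 3 describes the procedure, and Section 4 states and derives the main results. Longer proofs are in Appendix A.

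## 2 Background

Let $\mathcal X=[0,1]^D$. The *model* is $f\sim\mathcal{GP}(0,k)$, observed with Gaussian noise of variance $\gamma^2>0$. Here $k$ is the isotropic Matérn kernel with spectral density

$$
S(\omega)=c_{\nu,D}\,\sigma^2\kappa^{2\nu}(\kappa^2+|\omega|^2)^{-\nu-D/2},\qquad \kappa=\sqrt{2\nu}/\ell .
$$

Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+D/2$, with an equivalent norm.

After queries $\mathbf X_t$, the model's posterior is $f_t\sim\mathcal{GP}(\mu_t,k_t)$. Let $\hat x_t$ maximize $\mu_t$ over $\mathbf X_t$ or over $\mathcal X$. Our results hold for both choices. PRB returns $\hat x_\tau$, where

$$
\tau=\inf\{t\ge1:\Psi_t(\hat x_t)\ge1-\delta\},\qquad \Psi_t(x)=\mathbb P\big(\max f_t-f_t(x)\le\epsilon\big).
$$

We use the exact $\Psi_t$, so none of the failures below comes from Monte Carlo error.

A *policy* chooses each query from past data. The *truth* is the actual law of $f$ and of the noise. Under the truth, define

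$$
\mathcal R(\epsilon,\delta)=\sup_{\text{policies}}\mathbb P\big(\tau<\infty,\ \max f-f(\hat x_\tau)>\epsilon\big).
$$

The policies we construct use boundedly many evaluations. They can then continue along a dense sequence, as the analysis in [1] requires.

We write $\operatorname{osc}\varphi=\max\varphi-\min\varphi$, and use $\preceq$ for the positive semidefinite order on matrices and kernels. Three standard facts recur.

**F1.** If centered Gaussian processes satisfy $\operatorname{Cov}g\preceq\operatorname{Cov}g'$, then $\mathbb E\phi(g)\le\mathbb E\phi(g')$ for convex $\phi$. This follows from Jensen's inequality.

**F2.** When the data follow the prior, posterior means form a martingale under every policy. Doob's inequality gives $\mathbb E\sup_t\|\mu_t\|^2\le4\,\mathbb E\|f\|^2$ for the seminorms used below.

**F3.** The posterior variance of $f(x)-f(x')$ is

$$
\min_{\mathbf w}\Big\|k(\cdot,x)-k(\cdot,x')-\sum_i w_ik(\cdot,x_i)\Big\|_{\mathcal H}^2+\gamma^2|\mathbf w|^2,
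$$

and the minimum is attained at the posterior mean's weights. In particular, if $\varphi\in\mathcal H$ vanishes on $\mathbf X_t$, the posterior standard deviation is at least $|\varphi(x)-\varphi(x')|/\|\varphi\|_{\mathcal H}$.

## 3 Method

Let $D\ge2$. Given a ball $\mathcal B\subset\mathcal X$ of radius $R$ and a height $K\ge2$, we want to create a peak of order $K$ in $\mathcal B$ and leave the posterior mean bounded elsewhere. Every observation will be genuine, and none will be discarded.

### 3.1 Where to query

We query closely spaced concentric rings. A tiny bias on an outer ring looks like a large radial derivative, which the model extrapolates. Combining several groups of rings cancels this effect outside $\mathcal B$.

Place the origin at the center of $\mathcal B$. Put $j=\lceil\nu\rceil$ and fix $a\in(1,2)$ with $a(j-\nu)<1$. For a small spacing $h$, define

$$
A=\begin{cases}h^{\nu-j}&\nu\notin\mathbb N,\\ \sqrt{\log(1/h)}&\nu\in\mathbb N,\end{cases}
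\qquad s=Ah^j,\quad N=\lceil A^a\rceil,\quad \theta=\frac AN,\quad \beta=A\theta .
$$

We let $h\to0$ along values for which $n_h=\gamma^2/s^2$ is an integer. For $\nu\ge1/2$,

$$
\theta\le N^{1/a-1}\to0,\qquad \beta\to\infty,\qquad \beta h\to0,\qquad Nh\to0,\qquad s^2\sqrt N\to0. \tag{2}
$$

Let $u_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N,0,\dots,0)$ and $R_l=(1+\frac l{L+1})\frac R4$, with $L$ chosen in Lemma 7. The set $\mathbf Z$ of *sites* consists of

$$
z_{lpi}=(R_l+ph)\,u_i,\qquad 1\le l\le L,\quad 0\le p\le j,\quad 1\le i\le N .
$$

Sites sharing $(l,p)$ form a *ring*, and sites sharing $(l,i)$ form a *spoke*. Set

$$
\mathbf C=k(\mathbf Z,\mathbf Z)/s^2,\quad \mathbf Q=(\mathbf I+\mathbf C)^{-1},\quad \Lambda(x)=k(x,\mathbf Z)\mathbf Q/s,\quad d_z=[\mathbf{QCQ}]_{zz}.
$$

If each site is evaluated $n_h$ times and the site averages are $s\mathbf y$, then the posterior mean is $\Lambda\mathbf y$.

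Lemma 7 supplies a deterministic vector $\mathbf v$ that is constant on rings and has entries $O(\theta)$. The function $g=\Lambda\mathbf v$ satisfies

$$
\max_{\mathcal B}g=\|g\|_\infty=1,\qquad |g|\le1/K\ \text{ outside }\mathcal B. \tag{3}
$$

It remains to bias the site averages in the direction $\mathbf v$.

### 3.2 How to bias the data

We repeat the measurements whose residuals have an unwanted sign.

> **Algorithm 1.** Inputs: $\mathcal B$, $K$, $h$, and a sign $\varsigma\in\{\pm1\}$.
>
> 1. Evaluate every site $n_h$ times. Let $T_z$ be the site average minus the posterior mean at $z$, divided by $s$.
> 2. Set $b_z=-2\varsigma Kv_z/d_z$ and $w_z=\min\{(b_zT_z)_+,\ \theta^{3/4}\}$.
> 3. In rounds $i=1,\dots,n_h$, bring the number of further evaluations of each site $z$ up to $\lfloor iw_z\rfloor$.

The algorithm uses only its own data. We write $\mu_t^\circ$ and $\sigma^\circ_t$ for the posterior mean and standard deviation given those data alone. Under a correct model, residuals are uncorrelated with estimation errors, so step 3 produces no drift. A mismatched model leaves a correlation for step 3 to exploit.

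## 4 Analysis

We work with the following assumptions, where $M\ge1$.

**A1.** $\nu\ge1/2$. These are the Matérn kernels that satisfy the Lipschitz assumption of [1].

**A2.** The objective is $f=f_0+f_1$. The function $f_0$ is deterministic, with $\|f_0\|_{\mathcal H}\le M$. The process $f_1$ is centered, stationary and Gaussian, with a radial spectral density $S_0\ge0$ such that
$$
|S_0(\omega)/S(\omega)-\lambda|\le M(1+|\omega|)^{-1/M}\quad\text{for some }\lambda\in[0,M].
$$
The noise is independent $\mathcal N(0,\gamma_0^2)$, with $1/M\le\gamma_0/\gamma\le M$.

**A3.** The *mismatch* $\Delta=\gamma_0^2/\gamma^2-\lambda$ satisfies $\varsigma\Delta\ge1/M$ for a given sign $\varsigma$.

A fixed function in $\mathcal H$ has $\lambda=0$, and so does a Matérn process smoother than the model. In both cases $\Delta>0$, whatever the model's hyperparameters. A Matérn process of smoothness $\nu$ with parameters $(\sigma_0,\ell_0)$ has $\lambda=\sigma_0^2\ell^{2\nu}/(\sigma^2\ell_0^{2\nu})$, so $\Delta=0$ says that the model is matched. With the correct noise level, every strictly conservative choice of variance, lengthscale or smoothness gives $\Delta>0$.

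**Proposition 1.** *Let $D\ge2$ and assume A1–A3. There is a constant $C_M$, depending only on $M$ and the model, with the following property. For every $\mathcal B$ and $K$ and all sufficiently small $h$, Algorithm 1 satisfies*

$$
\mathbb E\sup_t\big\|\mu_t^\circ-\alpha_tK|\Delta|\,g\big\|_\infty\le C_M .
$$

*Here $\alpha_t\in[0,1]$ is zero during the first batch and one at the end. The threshold on $h$ is uniform over truths satisfying A2 and A3.*

*Sketch.* To first order, the second batch adds $\Lambda(w_ze_z)_z$ to the posterior mean, where $\mathbf e$ is the scaled error at the sites. The mean of $(w_ze_z)_z$ is $K|\Delta|\mathbf v+o(\theta)$. Rotational symmetry controls the means of all higher-order terms, and Gaussian concentration controls the fluctuations. Appendix A.2 gives the proof.

We now let the experimenter collect arbitrary data before choosing the answer.

**Theorem 2 (foregone conclusion).** *Let $D\ge2$ and assume A1. Fix $M$, $\varsigma$ and $\epsilon,\eta,r>0$. Fix any policy that makes $n\ge0$ evaluations and then names a point $x^\dagger\in\mathcal X$. There is a $\delta_0>0$ such that, for each $\delta\le\delta_0$, the policy can be continued by two bounded batches and one last evaluation so that the following holds. For every truth satisfying A2 and A3, with probability at least $1-\eta$:*

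1. *PRB stops during the continuation, and $|\hat x_\tau-x^\dagger|\le r$;*
2. *at the end of the continuation, $\max\mu_t\ge1/\delta$.*

*Proof.* Fix a finite set of interior points that comes within $r/2$ of every point of $\mathcal X$. Run Algorithm 1 in a ball $\mathcal B$ centered at the one nearest to $x^\dagger$. Then evaluate a maximizer $x^\circ$ of the final $\mu^\circ$ over $\mathcal B$. We take $R\le\min(r/2,1/8)$ so small that $\mathcal B\subset\mathcal X$ and all increments over $\mathcal B$ have prior standard deviation at most $1/K$. We also take $s\le1/K$. Thus $\sigma_t^\circ\le2/K$ on $\mathcal B$ once the first batch is complete.

The algorithm's noise is independent of $f$ and of the initial data. Apply Proposition 1 at each possible center, with Markov's inequality and a union bound. This gives a number $Y$, independent of $K$, $R$ and small $h$, such that with probability at least $1-\eta$:

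- the norm in Proposition 1 is at most $Y$ at all times;
- the $n+1$ observations made outside Algorithm 1 have absolute value at most $Y$.

We work on this event. For $t\le n$, set $\mu^\circ_t=0$, $\sigma_t^\circ=\sigma$ and $\alpha_t=0$.

*The other observations have little effect.* Let $(x_i,y_i)$ be those made so far, and let $\mathbf K^\circ$ be the covariance matrix of the $f(x_i)$ given the algorithm's data. Conditioning on them and using $(\mathbf K^\circ+\gamma^2\mathbf I)^{-2}\mathbf K^\circ\preceq\gamma^{-4}\mathbf K^\circ$ yields

$$
|\mu_t(x)-\mu_t^\circ(x)|\le\gamma^{-2}\sigma_t^\circ(x)\sum_i|y_i-\mu_t^\circ(x_i)|\,\sigma_t^\circ(x_i).
$$

If $\alpha_t=0$ or $x_i\notin\mathcal B$, then (3) bounds the summand by $(2Y+|\Delta|)\sigma$. Otherwise it is at most $2(2Y+K|\Delta|)/K$. Hence there is a $Y_1\ge Y$, independent of $K,R,h$, such that

$$
|\mu_t(x)|\le Y_1\ \text{ if }\alpha_t=0\text{ or }x\notin\mathcal B,\qquad |\mu_t-\mu_t^\circ|\le Y_1/K\ \text{ on }\mathcal B\text{ at the end}. \tag{4}
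$$

*The rule cannot stop early or elsewhere.* Suppose that $\alpha_t=0$ or $\hat x_t\notin\mathcal B$. One of the two slabs on which the first coordinate lies in $[0,\frac14]$ or in $[\frac34,1]$ misses $\mathcal B$. It contains $n+2$ disjoint open balls of radius $1/(8n+16)$. One of them, with center $x$, contains neither $\hat x_t$ nor a query.

Applying F3 to a bump in that ball shows that $f(x)-f(\hat x_t)$ has posterior standard deviation at least some $c>0$, which depends only on $n$ and the model. By (4),

$$
1-\Psi_t(\hat x_t)\ge\Phi\big(-(\epsilon+2Y_1)/c\big)=:2\delta_0,
$$

where $\Phi$ is the standard normal distribution function. For $\delta\le\delta_0$, the rule can therefore stop only after the first batch, and only at a point of $\mathcal B$.

*The rule does stop.* Let $\tilde f$ be a draw from the model's prior. Given $\delta$, choose $K$ so that

$$
2Y_1/K\le\epsilon/2,\qquad K/M-3Y_1\ge\max\{1,\,4\,\mathbb E\|\tilde f\|_\infty\}/\delta .
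$$

Next, shrink $R$ until $\mathbb E\operatorname{osc}_{\mathcal B}\tilde f\le\epsilon\delta/4$. Finally, choose $h$. At the last time $t$, (3) and (4) give

$$
\mu_t(\hat x_t)\ge\mu_t(x^\circ)\ge\max\Big\{K/M-2Y_1,\ \max_{\mathcal B}\mu_t-2Y_1/K\Big\}.
$$

This proves claim 2 and shows that $\hat x_t\in\mathcal B$.

Since $k_t\preceq k$, F1 and Markov's inequality show that each of the events

$$
2\|f_t-\mu_t\|_\infty>K/M-3Y_1,\qquad \operatorname{osc}_{\mathcal B}(f_t-\mu_t)>\epsilon/2
$$

has posterior probability at most $\delta/2$. If neither occurs, no point outside $\mathcal B$ beats $\hat x_t$, and no point inside beats it by more than $\epsilon$. Thus $\Psi_t(\hat x_t)\ge1-\delta$. ∎

The next result shows that adaptivity, the mismatch, and the second dimension are each needed.

**Theorem 3 (safe cases).** *Fix $\epsilon>0$. As $\delta\to0$, the probability that PRB stops at a point that is not $\epsilon$-optimal tends to zero in each of the following cases.*

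- (a) *The truth satisfies A2 and the queries are fixed in advance. Convergence is uniform over query sequences.*
- (b) *The truth is a centered Matérn process of smoothness $\nu$, with $D\le3$ and $\Delta=0$. Convergence is uniform over policies.*
- (c) *The truth is a centered Matérn process of smoothness $\nu\in\{\frac12,\frac32,\dots\}$, with $D=1$ and any $\sigma_0,\ell_0,\gamma_0>0$. Convergence is uniform over policies.*

*Sketch.* If $\mu_t$ stays bounded, a certificate with small $\delta$ forces all posterior increments to have small variance. It then suffices to show that $\mu_\tau$ is accurate. In case (c), both boundedness and accuracy follow from a stability bound for Gaussian process regression that holds for every one-dimensional design. Appendix A.3 gives the proof.

**Corollary 4.** *The limit (1) holds. Moreover, $\mathcal R(\epsilon,\delta)\to\mathbb P(\operatorname{osc}f>\epsilon)$ as $\delta\to0$ whenever $D\ge2$, A1 and A2 hold, and $\Delta\ne0$.*

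*Proof.* The first two lines of (1) follow from Theorem 3. It is always true that $\mathcal R\le\mathbb P(\operatorname{osc}f>\epsilon)$.

For the converse, evaluate a fine grid many times and let $x^\dagger$ be the point with the lowest average. The objective is uniformly continuous. For a suitable grid, number of repeats and $r$, we therefore have $f\le\min f+\eta$ within distance $r$ of $x^\dagger$, with probability at least $1-\eta$. Theorem 2 gives $\liminf_{\delta\to0}\mathcal R\ge\mathbb P(\operatorname{osc}f>\epsilon+\eta)-2\eta$. Let $\eta\to0$. ∎

**Corollary 5.** *Let $D\ge2$ and assume A1. There is one policy with dense queries, depending only on the model, under which $\limsup_t\max\mu_t=\infty$ almost surely for every truth that satisfies A2 for some $M$ and has $\Delta\neq0$. This includes $f\equiv0$.*

*Proof.* At stage $q$, apply Theorem 2 with $M=q$, $\eta=2^{-q}$, $\varsigma=(-1)^q$ and $\delta\le1/q$. Treat all earlier evaluations, padded to a deterministic number, as the initial ones. Then query the $q$-th point of a dense sequence. The Borel–Cantelli lemma completes the proof. ∎

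## 5 Conclusion

For adaptively collected data in two or more dimensions, a conservative Matérn prior does not yield a conservative stopping rule. A guarantee for such a prior has to use properties of the acquisition function, and dense queries are not enough.

Wilson's other suggestion, marginalizing over hyperparameters, behaves differently. If the hyperprior gives mass $\pi_0$ to the true values, the error probability is at most $\delta/\pi_0$ under every policy, because its average under the hyperprior is at most $\delta$.

Our negative results concern worst-case policies and fixed hyperparameters, and they may require very many evaluations. They do not show that expected improvement or the knowledge gradient misbehaves. We also leave open matched models with the wrong lengthscale when $D\ge4$, other smoothness values when $D=1$, and objectives rougher than the model.

## Appendix A. Technical proofs

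Section A.1 analyzes the rings, Section A.2 proves Proposition 1, and Section A.3 proves Theorem 3. In the first two, $h$ is small. Implied constants there may depend on the model and on $M,R,K$, but not on $h$ or otherwise on the truth.

### A.1 The rings

**Lemma 6.** *Uniformly over sites, $1\lesssim d_z\le1$.*

*Proof.* The upper bound is immediate. Let $\mathbf a$ have entries $(-1)^{j-p}\binom jp$ on the spoke through $z$ and zeros elsewhere. It represents a $j$-th difference, so

$$
s^2\mathbf a^\top\mathbf C\mathbf a\lesssim\int\min(1,h|\omega|)^{2j}S(\omega)\,d\omega\lesssim s^2. \tag{5}
$$

We claim that $\mathbf C^{-1}\preceq O(1)\mathbf I$. It suffices to interpolate any $\mathbf y\in\mathbb R^{\mathbf Z}$ by a function of squared norm $O(|\mathbf y|^2/s^2)$. We may work in the plane of the sites, where $k$ is again Matérn and its space is $H^{\nu+1}(\mathbb R^2)$.

If $\nu\notin\mathbb N$, use disjoint bumps of radius $h/3$. Their sum has squared $H^q$ norm $O(h^{2-2q}|\mathbf y|^2)$ for integer $q\ge0$, and hence for $q=\nu+1$ by interpolation. This is $O(|\mathbf y|^2/s^2)$.

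If $\nu=j$, treat each spoke separately, with the origin at its inner end and $\mathbf y$ restricted to it. Let $P$ be the interpolating polynomial of degree at most $j$ in the coordinate along the spoke. For $|x|\ge h$, its derivatives of order $q\le j$ are $O(|\mathbf y|h^{-j}|x|^{j-q})$, and higher derivatives vanish. Multiply $P$ by

$$
\chi(x)=\phi\left(\frac{\log(\rho/|x|)}{\log(\rho/jh)}\right),\qquad \rho=c/N .
$$

Here $\phi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$, and $c$ is small enough that different spokes get disjoint supports.

Derivatives of $\chi$ of order $q\ge1$ are $O(A^{-2}|x|^{-q})$. So derivatives of $P\chi$ of order $j+1$ are $O(|\mathbf y|h^{-j}A^{-2}|x|^{-1})$ on $jh\le|x|\le\rho$, and vanish elsewhere. Their squared $L^2$ norm is $O(|\mathbf y|^2h^{-2j}A^{-2})=O(|\mathbf y|^2/s^2)$. The same bound holds for $P\chi$ itself, because $\rho\lesssim1/A$. This proves the claim.

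By Cauchy–Schwarz, $1\le a_z^2\le d_z\,\mathbf a^\top(\mathbf C^{-1}+2\mathbf I+\mathbf C)\mathbf a\lesssim d_z$. ∎

Call a vector *symmetric* if it is constant on each ring. In the next lemma, suprema are over $\mathbb R^D$.

**Lemma 7.** *There is an $L$, depending only on $k,R,K$, such that for small $h$:*

- (i) *every symmetric $\mathbf v'$ satisfies $\|\Lambda\mathbf v'\|_\infty\lesssim|\mathbf v'|_\infty/\theta$;*
- (ii) *there is a symmetric $\mathbf v$ with $|\mathbf v|_\infty\lesssim\theta$ for which $g=\Lambda\mathbf v$ satisfies (3).*

*Proof.* **Choice of $L$.** For $\varphi\in C_c^\infty(\mathbb R^D)$, let $\mathcal L\varphi$ solve $k*\mathcal L\varphi=\varphi$. This is a Schwartz function, because $1/S$ is smooth with polynomially bounded derivatives. Any $g=\sum_z a_zk(\cdot,z)$ satisfies

$$
\Big|\sum_za_z\varphi(z)\Big|=\Big|\int g\,\mathcal L\varphi\Big|\le\|g\|_\infty\|\mathcal L\varphi\|_{L^1}. \tag{6}
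$$

Fix a smooth cutoff $\chi$ equal to one on $\{|x|\le R/2\}$ and supported in $\{|x|\le3R/4\}$. The kernel is smooth away from the origin, and its derivatives vanish at infinity. The family $\{\chi\,k(x,\cdot):|x|\ge R\}$ is therefore totally bounded in the norm $\|\mathcal L\cdot\|_{L^1}$. Let $\varphi_1,\dots,\varphi_{L-1}$ be a $1/K$-net for it. This defines $L$.

**A basis.** Let $F_{lp}(\varphi)$ be the average over $i$ of

$$
h^{-p}\sum_{q=0}^p(-1)^{p-q}\binom pq\varphi(z_{lqi}).
$$

Each such term is an average of $p$-th directional derivatives of $\varphi$ along a spoke. The coefficient vectors of the $F_{lp}$ form a basis of the symmetric vectors. Let $\mathbf F$ have them as rows, and put

$$
\psi_{lp}(x)=F_{lp}(k(x,\cdot)),\qquad \boldsymbol\Gamma=\mathbf Fk(\mathbf Z,\mathbf Z)\mathbf F^\top .
$$

**Upper bounds.** Near the origin, $k$ is a smooth function plus $|x|^{2\nu}$ times a smooth function, with an extra factor $\log|x|$ when $\nu\in\mathbb N$. Its derivatives of order at most $2j-1$ are therefore $O(1+|x|^{-\rho})$ for some $\rho\in(0,1)$. Those of order $2j$ are $O(1+|x|^{-2/a})$.

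Consider a derivative of $\psi_{lp}$ of order at most $j-1$ at a point $x$. It is an average over $N$ spokes. Each term is the covariance of a mean-square derivative of the prior at $x$ with a scaled difference along the spoke. Since $j-1<\nu$, the derivative has finite variance. So each term is $O(1)$ if $p<j$, and is $O(A)$ if $p=j$, by (5).

For $q\ge3$, the $q$-th nearest spoke lies at distance $\gtrsim q/N$ from $x$. The average is thus at most a constant times

$$
\frac AN+\frac1N\sum_{q=1}^N\Big(\frac qN\Big)^{-\rho}\lesssim1 .
$$

It follows that all the $\psi_{lp}$ are uniformly bounded, as are all entries of $\boldsymbol\Gamma$ with $\min(p,p')<j$. Summing over pairs of spokes in the same way gives

$$
\Gamma_{lj,lj}\lesssim\frac{A^2}N+\frac1N\sum_{q=1}^N\Big(\frac qN\Big)^{-2/a}\lesssim\beta,
$$

because $2/a>1$ and $N^{2/a}\lesssim A^2$.

**Lower bound.** Choose fixed test functions $\varphi_{lp}$ that equal $\big((x_1^2+x_2^2)^{1/2}-R_l\big)^p/p!$ near the circle of radius $R_l$ and vanish near the other circles. The matrix $\big(F_{l'p'}(\varphi_{lp})\big)$ is $\mathbf I+O(h)$. By (6), every $g=\sum c_{lp}\psi_{lp}$ satisfies

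$$
|\mathbf c|\lesssim\|g\|_\infty\le\sigma\|g\|_{\mathcal H}=\sigma\sqrt{\mathbf c^\top\boldsymbol\Gamma\mathbf c}. \tag{7}
$$

**Proof of (i).** The matrix $\mathbf C$ commutes with rotation of the sites by $2\pi/N$. For symmetric $\mathbf v'$ we therefore have $\Lambda\mathbf v'=\sum c_{lp}\psi_{lp}$, where

$$
\mathbf G\mathbf c=s\mathbf F\mathbf v',\qquad \mathbf G=\boldsymbol\Gamma+s^2\mathbf F\mathbf F^\top. \tag{8}
$$

Split the indices into block $0$, with $p<j$, and block $1$, with $p=j$. The entries of $s^2\mathbf{FF}^\top$ are $O(\beta h^{2j-p-p'})$, and its $(1,1)$ block is $\binom{2j}j\beta\mathbf I$. By (2), (7) and the upper bounds,

$$
\|\mathbf G_{00}^{-1}\|\lesssim1,\qquad \|\mathbf G_{01}\|\lesssim1,\qquad \beta\mathbf I\preceq\mathbf G_{11}\preceq O(\beta)\mathbf I .
$$

The Schur complement of $\mathbf G_{00}$ is thus at least $\beta\mathbf I/2$. Also,

$$
|s(\mathbf F\mathbf v')_{lp}|\lesssim\beta h^{j-p}|\mathbf v'|_\infty/\theta .
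$$

Solving (8) by blocks gives $|\mathbf c|\lesssim|\mathbf v'|_\infty/\theta$. Since the $\psi_{lp}$ are bounded, (i) follows.

**Proof of (ii).** Impose the $Lj$ equations $(\mathbf{Gc})_0=0$ and the $L-1$ equations $\sum c_{lp}F_{lp}(\varphi_q)=0$. There are $L(j+1)$ unknowns, so a nonzero solution exists. By (7), the resulting $g=\sum c_{lp}\psi_{lp}$ is nonzero. It vanishes at infinity, so we can scale it to have $\max g=\|g\|_\infty=1$.

For $|x|\ge R$ and any $q$,

$$
g(x)=\sum c_{lp}F_{lp}\big(\chi\,k(x,\cdot)-\varphi_q\big).
$$

Choosing the nearest $\varphi_q$ and applying (6) gives $|g(x)|\le1/K$. Hence (3) holds.

Finally, let $\mathbf v$ be the symmetric vector with $s\mathbf{Fv}=\mathbf{Gc}$, so that $g=\Lambda\mathbf v$. It vanishes on the rings with $p<j$. On the others, $Av_z$ is an entry of $(\mathbf{Gc})_1$, which is $O(\beta)$ by (7). Thus $|\mathbf v|_\infty\lesssim\beta/A=\theta$. ∎

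### A.2 Proof of Proposition 1

We use Pisier's inequality [12, Theorem 2.2]. Let $\Xi$ be a locally Lipschitz map from a Euclidean space to a normed space, with polynomially bounded derivative. For independent standard Gaussian vectors $\zeta,\zeta'$ and $p\ge1$,

$$
\mathbb E\|\Xi(\zeta)-\mathbb E\Xi(\zeta)\|^p\le(\pi/2)^p\,\mathbb E\|\nabla\Xi(\zeta)\zeta'\|^p. \tag{9}
$$

Write $\bar w=\theta^{3/4}$, $\mathbf W=\operatorname{diag}(w_z)$, $\varpi=\gamma_0^2/\gamma^2$ and $\mathbf B=\mathbf I-\mathbf Q$, so that $0\preceq\mathbf B\preceq\mathbf I$. By Lemmas 6 and 7, $|b_z|\lesssim\theta=o(\bar w)$.

The kernel $\Lambda(x)\Lambda(x')^\top$ is dominated by $k$, because $\mathbf Q^2\preceq\mathbf Q$. Moreover, for $\varphi\in\mathcal H$ we have $\varphi(\mathbf Z)/s=\mathbf C^{1/2}\mathbf y$ with $|\mathbf y|\le\|\varphi\|_{\mathcal H}$. Hence, for any fixed matrix $\mathbf J$,

$$
|\Lambda(x)|\le\sigma,\qquad \mathbb E\|\Lambda\mathbf J\zeta\|_\infty^2\lesssim\|\mathbf J\|^2,\qquad |\mathbf Q\varphi(\mathbf Z)/s|\le\|\varphi\|_{\mathcal H}. \tag{10}
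$$

**Step 1: the first batch.** Its design is deterministic, so $(\mu_t^\circ)_t$ is linear in the data. The function $f_0$ contributes at most $\sigma M$. Since $S_0\le2MS$, the remaining data have covariance at most $2M^2$ times their covariance under the model. By F1 and F2, $\mathbb E\sup_t\|\mu_t^\circ\|_\infty$ over this batch is bounded in terms of $M$ and the model alone.

Let $\mu^{\rm I}$ be the posterior mean at the end of this batch. It now suffices to prove that, over the second batch,

$$
\mathbb E\sup_t\big\|\mu_t^\circ-\mu^{\rm I}-\alpha_tK|\Delta|g\big\|_\infty\to0. \tag{11}
$$

**Step 2: the update.** Write the site averages as $f(\mathbf Z)+s\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,\varpi\mathbf I)$. Then

$$
\mathbf T=\mathbf Q\big(f(\mathbf Z)/s+\boldsymbol\xi\big),\qquad \mathbf e:=\big(f(\mathbf Z)-\mu^{\rm I}(\mathbf Z)\big)/s=\mathbf T-\boldsymbol\xi .
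$$

Let $\mathbf C_0=\operatorname{Cov}f_1(\mathbf Z)/s^2$, so $\mathbf C_0\preceq2M\mathbf C$. The covariance of $(\mathbf T,\mathbf e)$ has bounded operator norm, and

$$
\operatorname{Cov}(\mathbf T,\mathbf e)=\mathbf Q(\mathbf C_0+\varpi\mathbf I)\mathbf Q-\varpi\mathbf Q=\mathbf Q(\mathbf C_0-\varpi\mathbf C)\mathbf Q. \tag{12}
$$

In round $i$ of the second batch put $\alpha=\alpha_t=i/n_h$, and at the end put $\alpha_t=1$. Let $n_h\mathbf W_t$ be the diagonal matrix of further evaluation counts. Then $\|\mathbf W_t-\alpha\mathbf W\|\le2/n_h$. Let $\boldsymbol\xi_t$ hold the sums of the new noise terms at each site, divided by $n_hs$. Given $f$ and the first batch, it is a Gaussian martingale with covariance $\varpi\mathbf W_t$.

After the first batch, the model's covariance is $s\Lambda(x)$ between $x$ and $\mathbf Z$, and $s^2\mathbf B$ on $\mathbf Z$. The Gaussian update formula gives

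$$
\mu_t^\circ-\mu^{\rm I}=\Lambda(\mathbf I+\mathbf W_t\mathbf B)^{-1}(\mathbf W_t\mathbf e+\boldsymbol\xi_t).
$$

Replacing $\mathbf W_t$ by $\alpha\mathbf W$ changes this by $O\big(s^2(|\mathbf e|+|\boldsymbol\xi_t|)\big)$. The supremum of that error has mean $O(s^2\sqrt N)\to0$.

The noise part is then $\sum_{q\ge0}(-\alpha)^q\Lambda(\mathbf{WB})^q\boldsymbol\xi_t$. By Doob's inequality and (10), the supremum of its $q$-th term has mean $O(\bar w^{q+1/2})$, so this part is negligible as well. What remains is $\Lambda\mathbf P_\alpha$, where

$$
\mathbf P_\alpha=(\mathbf I+\alpha\mathbf{WB})^{-1}\alpha\mathbf{We}=\sum_{q\ge0}(-1)^q\alpha^{q+1}\mathbf U_q,\qquad \mathbf U_q=\mathbf W\mathbf V_q,\quad \mathbf V_q=(\mathbf{BW})^q\mathbf e .
$$

In Steps 3 and 4 we assume that $f_0=0$.

**Step 3: fluctuations.** The law of $(\mathbf T,\mathbf e)$ is invariant under rotation by $2\pi/N$, and $\mathbf b$ is symmetric. Hence $\mathbb E\mathbf V_q$ and $\mathbb E\mathbf U_q$ are symmetric. Each ring has $N$ sites and $\mathbb E|\mathbf e|\lesssim\sqrt N$, so

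$$
|\mathbb E\mathbf V_q|_\infty\lesssim\bar w^q,\qquad |\mathbb E\mathbf U_q|_\infty\lesssim\bar w^{q+1}. \tag{13}
$$

Write $(\mathbf T,\mathbf e)$ as a linear image of a standard Gaussian vector $\zeta$, with bounded operator norm. Let $p=\log|\mathbf Z|$. Let $J_q$ and $m_q$ be the $L^p$ norms of the random variables $\|\nabla\mathbf V_q\|$ and $|\mathbf V_q|_\infty$. Apply (9) to each coordinate and use $|\mathbf Z|^{1/p}=O(1)$. With (13), this gives

$$
m_q\lesssim\bar w^q+\sqrt p\,J_q .
$$

Each $w_z$ is $\bar w$-Lipschitz in $T_z$. The product rule and $\mathbf V_{q+1}=\mathbf B\mathbf U_q$ give

$$
\|\nabla\mathbf V_{q+1}\|\le\|\nabla\mathbf U_q\|\lesssim\bar w\big(\|\nabla\mathbf V_q\|+|\mathbf V_q|_\infty\big).
$$

All these constants are independent of $q$, and $J_0\lesssim1$. Let $\vartheta$ be a sufficiently large constant times $\bar w\sqrt p$. Then $\vartheta\to0$ by (2), and induction gives

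$$
J_q\lesssim\vartheta^q,\qquad m_q\lesssim\sqrt p\,\vartheta^q,\qquad \mathbb E\|\nabla\mathbf U_q\|\lesssim\vartheta^{q+1}.
$$

Now apply (9) in $C(\mathcal X)$, together with (10):

$$
\sum_{q\ge0}\mathbb E\|\Lambda(\mathbf U_q-\mathbb E\mathbf U_q)\|_\infty\lesssim\sum_{q\ge0}\vartheta^{q+1}\to0 .
$$

**Step 4: means.** By (13) and Lemma 7(i),

$$
\sum_{q\ge1}\|\Lambda\mathbb E\mathbf U_q\|_\infty\lesssim\bar w^2/\theta=\sqrt\theta\to0 .
$$

For $q=0$, Gaussian integration by parts gives

$$
\mathbb E[w_ze_z]=b_z\,\mathbb P(0<b_zT_z<\bar w)\operatorname{Cov}(T_z,e_z).
$$

When $b_z\ne0$, the probability tends to $1/2$. By (12), the covariance is $-\Delta d_z+E_z$, where

$$
E_z=\int\big|[\mathbf Q\phi_\omega(\mathbf Z)/s]_z\big|^2\big(S_0(\omega)-\lambda S(\omega)\big)\,d\omega,\qquad \phi_\omega(x)=\exp(\mathrm i\,\omega\cdot x).
$$

Fix $\Omega>0$. By A2, frequencies $|\omega|>\Omega$ contribute at most $M\Omega^{-1/M}d_z$ in absolute value. The other frequencies contribute at most

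$$
M\int_{|\omega|\le\Omega}\big|[\mathbf Q\phi_\omega(\mathbf Z)/s]_z\big|^2S(\omega)\,d\omega .
$$

This bound is constant on rings. Its sum over all sites is $O_\Omega(1)$, by (10) applied to smoothly truncated versions of $\phi_\omega$. It is therefore $O_\Omega(1/N)$. Letting $h\to0$ and then $\Omega\to\infty$ shows that $E_z\to0$.

By Lemma 6 and the definition of $b_z$, we obtain $\mathbb E\mathbf U_0=K|\Delta|\mathbf v+o(\theta)$ entrywise, with a symmetric error. Lemma 7(i) gives $\|\Lambda\mathbb E\mathbf U_0-K|\Delta|g\|_\infty\to0$. The bounds of Steps 3 and 4 are uniform in $\alpha\in[0,1]$, so (11) holds when $f_0=0$.

**Step 5: the deterministic part.** Adding $f_0$ shifts both $\mathbf T$ and $\mathbf e$ by $\mathbf a=\mathbf Qf_0(\mathbf Z)/s$, and $|\mathbf a|\le M$ by (10). Mark shifted quantities with a tilde. Then $|\tilde w_z-w_z|\le\bar w|a_z|$, and

$$
(\mathbf I+\alpha\tilde{\mathbf W}\mathbf B)(\tilde{\mathbf P}_\alpha-\mathbf P_\alpha)=\alpha\tilde{\mathbf W}\mathbf a+\alpha(\tilde{\mathbf W}-\mathbf W)(\mathbf e-\mathbf B\mathbf P_\alpha).
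$$

Since $\mathbf e-\mathbf B\mathbf P_\alpha=\sum_q(-\alpha)^q\mathbf V_q$,

$$
\mathbb E\sup_\alpha|\tilde{\mathbf P}_\alpha-\mathbf P_\alpha|\lesssim\bar w\Big(1+\sum_qm_q\Big)\lesssim\bar w\sqrt p\to0 .
$$

Together with $|\Lambda(x)|\le\sigma$, this proves (11). ∎

### A.3 The safe cases

For a design $\mathbf X$, let

$$
\mathcal S\varphi=k(\cdot,\mathbf X)\big(k(\mathbf X,\mathbf X)+\gamma^2\mathbf I\big)^{-1}\varphi(\mathbf X).
$$

**Lemma 8.** *Let $D=1$ and $m=\nu+\frac12\in\mathbb N$. There is an $\eta\in(0,\frac14]$ such that $\|\mathcal S\varphi\|_\infty\lesssim\|\varphi\|_{C^{\nu-\eta}}$ for all $\varphi\in\mathcal H$, uniformly over finite designs.*

*Proof.* The reduction to interpolation uses an identity from [13]. The treatment of the Gram matrix follows ideas of de Boor [14] and Demko [15].

**Reduction to interpolation.** Merge repeated points, which replaces $\gamma^2\mathbf I$ by a positive diagonal matrix $\boldsymbol\Sigma$. For the kernel matrix $\mathbf K$,

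$$
\det(\mathbf K+\boldsymbol\Sigma)=\sum_I\det\mathbf K_I\prod_{i\notin I}\Sigma_{ii},
$$

where $I$ ranges over subsets of the design. Differentiating in $\mathbf K$ shows that $(\mathbf K+\boldsymbol\Sigma)^{-1}$ is a convex combination of the zero-padded matrices $\mathbf K_I^{-1}$. So it suffices to treat noiseless interpolation at points $x_1<\dots<x_n$.

The prior is the stationary solution of $(\frac d{dx}+\kappa)^mf=c\,\dot W$, with $\dot W$ white noise. After multiplying all functions by $e^{\kappa x}$, the Hilbert space becomes $H^m[0,1]$ with inner product

$$
\langle G,G'\rangle=\mathsf q(G,G')+\int_0^1\frac{G^{(m)}G'^{(m)}}{\rho},\qquad \rho(x)=c^2e^{2\kappa x}.
$$

Here $\mathsf q$ is a positive definite form in the derivatives of order below $m$ at $0$. Interpolation is the orthogonal projection $P$ onto the representers of evaluation at the $x_i$. We normalize $G=e^{\kappa x}\varphi$ to have $\|G\|_{C^{\nu-\eta}}=1$, and bound $\|PG\|_\infty$.

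**The Gram matrix.** For $i\le n-m$, let $B_i$ be the B-spline with knots $x_i,\dots,x_{i+m}$, in the partition-of-unity normalization. Put $h_i=x_{i+m}-x_i$ and $N_i=B_i/\sqrt{h_i}$. In terms of divided differences,

$$
\int G^{(m)}B_i=(m-1)!\,\big([x_{i+1},\dots,x_{i+m}]G-[x_i,\dots,x_{i+m-1}]G\big). \tag{14}
$$

This is a difference of two averages of $G^{(m-1)}$ over $[x_i,x_{i+m}]$. Hence $|\int G^{(m)}N_i|\lesssim h_i^{-\eta}$.

The $N_i$ are stable in $L^2$: $\|\sum a_iN_i\|_{L^2}\asymp|\mathbf a|$, with constants depending only on $m$ (see [14]). So the matrix $\mathbf H=(\int N_iN_{i'}\rho)$ and its inverse have bounded norm. Its entries vanish for $|i-i'|\ge m$, and are $O(e^{-u/2})$, where $u=|\log(h_i/h_{i'})|$.

Fix $i_0$ and let $\mathbf D=\operatorname{diag}(e^{\eta|i-i_0|}h_i^{-\eta})$. The matrix $\mathbf{DHD}^{-1}-\mathbf H$ is banded, with entries

$$
O\big(e^{-u/2}(e^{\eta(m+u)}-1)\big)=O(\eta).
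$$

For a small fixed $\eta$, it follows that $\|\mathbf D\mathbf H^{-1}\mathbf D^{-1}\|\lesssim1$. Therefore

$$
|[\mathbf H^{-1}]_{ii_0}|\lesssim e^{-\eta|i-i_0|}(h_i/h_{i_0})^\eta. \tag{15}
$$

**The main projection.** Let $P_0$ project onto the representers of the functionals (14), with $P_0=0$ if $n\le m$. The derivatives of $P_0G$ of order below $m$ vanish at $0$. Also,

$$
(P_0G)^{(m-1)}(x)=\int G^{(m)}\,\Pi\mathbf 1_{[0,x]},
$$

where $\Pi$ is the projection of $L^2(\rho\,dx)$ onto the span of the $N_i$.

Let $\phi$ be the sum of the $B_i$ with $x_{i+m}\le x$. Then $\Pi\phi=\phi$, and $|\int G^{(m)}\phi|\lesssim1$ because (14) telescopes.

The remainder $\psi=\mathbf 1_{[0,x]}-\phi$ has $|\psi|\le1$. Since B-splines sum to one, $\psi$ overlaps only $O(m)$ of them, namely those near the first knot and near $x$. For each such index $i_0$, $|\int N_{i_0}\psi\rho|\lesssim h_{i_0}^{1/2}$. By (15),

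$$
\Big|\int G^{(m)}\Pi\psi\Big|\lesssim\sum_{i_0}\sum_ih_i^{-\eta}e^{-\eta|i-i_0|}(h_i/h_{i_0})^\eta h_{i_0}^{1/2}\lesssim1 .
$$

Thus $\|P_0G\|_{C^{m-1}}\lesssim1$.

**The remaining directions.** For $p<\min(m,n)$, let $\ell_p$ represent the divided difference $[x_1,\dots,x_{p+1}]$. We can write

$$
E:=(P-P_0)G=\sum_pc_p(I-P_0)\ell_p .
$$

The Newton polynomials $\pi_p=\prod_{i\le p}(x-x_i)$ have bounded norm. They satisfy $P_0\pi_p=0$ and $\langle\ell_{p'},\pi_p\rangle=\mathbf 1\{p=p'\}$. Hence $|c_p|=|\langle E,\pi_p\rangle|\lesssim\|E\|$, and

$$
\|E\|^2=\langle G,E\rangle=\sum_pc_p\,[x_1,\dots,x_{p+1}](G-P_0G)\lesssim\|E\| .
$$

So $\|E\|_\infty\lesssim\|E\|\lesssim1$, which completes the proof. ∎

**Proof of Theorem 3.** Let $\varrho_t$ be the largest posterior standard deviation of an increment $f(x)-f(x')$ under the model. For $\delta<1/2$, put $z_\delta=\Phi^{-1}(1-\delta)$. Comparing $\hat x_\tau$ with each single point of $\mathcal X$ shows that, on $\{\tau<\infty\}$,

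$$
\varrho_\tau\le2(\epsilon+2\|\mu_\tau\|_\infty)/z_\delta .
$$

It suffices to prove two claims, uniformly over the allowed policies and over $\delta$:

- (I) $\mathbb E\sup_t\|\mu_t\|_\infty\lesssim1$;
- (II) for each $\epsilon'>0$, $\ \mathbb P\big(\tau<\infty,\ \varrho_\tau\le u,\ \operatorname{osc}(f-\mu_\tau)>\epsilon'\big)\to0$ as $u\to0$.

Indeed, (I) gives $\varrho_\tau\to0$ in probability on $\{\tau<\infty\}$ as $\delta\to0$. By F3 applied to bumps, the fill distance of $\mathbf X_\tau$ then tends to zero. The regret is at most $\operatorname{osc}(f-\mu_\tau)+\max f-\max_{\mathbf X_\tau}f$, which tends to zero by (II) and the continuity of $f$.

We need one more observation. Suppose a centered Gaussian process has covariance $\preceq k$, and its increments have standard deviation at most $u$. Then its oscillation has $L^2$ norm at most some $o(u)$-independent quantity $\iota(u)$, depending only on $u$ and $k$, with $\iota(u)\to0$ as $u\to0$. To see this, fix a fine finite net. The oscillation over the net is $O(u)$, and F1 bounds the rest by the prior's modulus of continuity.

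*Case (a).* Claim (I) follows as in Step 1 of Section A.2. For (II), let $t_0$ be the first time at which $\varrho_t\le u$. This time is deterministic, and if it does not exist there is nothing to prove. Under the model, F2 applied from time $t_0$ gives

$$
\mathbb E\sup_{t\ge t_0}\operatorname{osc}(f-\mu_t)\le3\iota(u).
$$

The errors are linear in the objective and the noise. So F1 transfers this bound to $f_1$ and the true noise, up to a constant. By F3, $f_0$ adds at most $Mu$.

*Cases (b) and (c).* For $D\le3$, two centered Matérn laws on $\mathcal X$ with the same $\nu$ and the same $\sigma^2/\ell^{2\nu}$ are equivalent [16, Theorem 2]. The truth is therefore absolutely continuous with respect to $\mathcal{GP}(0,\lambda k)$. Its density does not depend on the policy, so we may assume that $f\sim\mathcal{GP}(0,\lambda k)$.

Let $\mathcal{GP}(\mu_t',k_t')$ be the true posterior. Its mean is the model's mean with $\gamma^2$ replaced by $\gamma'^2=\gamma_0^2/\lambda$. We have $k_t'\preceq\lambda k$, and by F3 its increments have standard deviation $O(\varrho_t)$. Conditioning on the history at time $\tau$ and using the observation above proves (II) with $\mu'$ in place of $\mu$. Claim (I) for $\mu'$ is F2. In case (b) we have $\mu=\mu'$, and the proof is complete.

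In case (c), let $\mathbf K=k(\mathbf X_t,\mathbf X_t)$ and write $\mu_t'=k(\cdot,\mathbf X_t)\mathbf a$. The observations are then $\mu_t'(\mathbf X_t)+\gamma'^2\mathbf a$. Setting $\psi=k(\cdot,\mathbf X_t)(\mathbf K+\gamma^2\mathbf I)^{-1}\mathbf a$, we obtain

$$
\mu_t=\mathcal S\mu_t'+\gamma'^2\psi,\qquad \mu_t'=\mathcal S\mu_t'+\gamma^2\psi .
$$

Consequently,

$$
\mu_t-\mu_t'=(\Delta/\lambda)\,(I-\mathcal S)\mu_t' .
$$

Matérn paths have finite second moments in every Hölder norm of order below $\nu$. By F2, the variable $Z=\sup_t\|\mu_t'\|_{C^{\nu-\eta/2}}$ has a second moment that is bounded uniformly over policies. Lemma 8 now gives (I).

For (II), fix $Z_0$ and $\epsilon''>0$. The ball of radius $Z_0$ in $C^{\nu-\eta/2}$ has a finite $\epsilon''$-net in $C^{\nu-\eta}$ consisting of smooth functions. On $\{Z\le Z_0\}$, let $\varphi$ be the element of this net nearest to $\mu_\tau'$. Applying F3 to $\varphi$ and Lemma 8 to $\mu_\tau'-\varphi$ gives

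$$
\operatorname{osc}\big((I-\mathcal S)\mu_\tau'\big)\lesssim\varrho_\tau\|\varphi\|_{\mathcal H}+\epsilon'' .
$$

Let $u\to0$, then $\epsilon''\to0$, and finally $Z_0\to\infty$. This proves (II). ∎
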